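# GENERIC INSTABILITY IN MULTICRITERIA LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained multicriteria location problems in $\mathbb R^n$ with $\ell$ demand points and one fixed norm. By results of Kon, the Pareto optimal solutions and values depend continuously on the demand points if the norm is strictly convex. We show that discarding exceptional demand points neither yields a rate nor makes strict convexity unnecessary. Let $n,\ell\ge3$, and prescribe any modulus of continuity. For most norms in the sense of Baire category, the Pareto optimal solution mapping is continuous but violates the modulus at every point of an open set of full measure. So does the value mapping if $\ell>n$. Moreover, there are dense sets of norms for which the Pareto optimal solution mapping is discontinuous almost everywhere ($n\ge3$, $\ell=2$), or at every point of an open dense set ($n\ge4$, $\ell=4$).

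*Mathematics Subject Classification.* 90B85, 90C31, 52A21.
*Key words and phrases.* multicriteria location problem, Pareto optimality, stability, Baire category, shadow boundary.

## 1 Introduction and preliminaries

Let $\gamma$ be a norm on $\mathbb R^n$, and let $d_i\in\mathbb R^n$, $i\in I\equiv\{1,\dots,\ell\}$, be demand points. Placing a facility near all of them at once leads to the problem
$$(\mathrm P_d)\qquad \min_{x\in\mathbb R^n}\ f_\gamma(x,d)\equiv\big(\gamma(x-d_1),\dots,\gamma(x-d_\ell)\big)$$
with parameter $d=(d_1,\dots,d_\ell)\in\mathbb R^{n\ell}$. Kon [10] studied its stability, allowing also constraints and gauges that depend on $d$. For $(\mathrm P_d)$, Theorem 9 of [10] shows that the weak Pareto optimal solution mapping is always upper semicontinuous. Theorems 4, 6, 8, 10 and 12 there show that the (weak) Pareto optimal solution and value mappings are continuous if $\gamma$ is strictly convex.

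The motivation in [10] is product design, where the $d_i$ are estimated preferences of customers. There one would like a bound on the error of the Pareto set in terms of the error in $d$, and one would like to use arbitrary norms. Since the data are noisy, it would be enough to have this for typical $d$. A counterexample at one special parameter therefore does not settle the matter.

There are reasons to expect such improvements. The Pareto set is the convex hull of the demand points, and hence Lipschitz in $d$, if $\gamma$ is Euclidean, or if $\gamma$ is strictly convex and $\min\{n,\ell\}\le2$ (see [2]). For every norm, Fort's theorem [3] shows that the weak Pareto optimal solution mapping is continuous on a residual set of parameters. Generic stability of this kind in multiobjective optimization goes back to Yu [12].

We prove three results in the opposite direction.

- For $n,\ell\ge3$ and any given modulus, the solution mapping of a typical norm violates that modulus on an open set of full measure (Theorem 1). By the preceding paragraph, the bounds on $n$ and $\ell$ are best possible.
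- For $n\ge3$ and $\ell=2$, the residual set given by Fort's theorem can have measure zero (Theorem 2).
- For $n\ge4$ and $\ell=4$, generic continuity fails for Pareto optimal solutions: the points of continuity can be nowhere dense (Theorem 3).

Among earlier negative results, Hai, Long, Nam and Yen [5, Example 4.4] give a multi-source Weber problem whose solution mapping is not lower semicontinuous at a particular parameter. The closest geometric results concern shadow boundaries of convex bodies. Their typical irregularity was studied by Zamfirescu [13] and by Gruber and Sorger [4]. Indrei and Nurbekyan [6] give a shadow boundary with a protruding segment and, following Kiselman [8], shadow boundaries with cusps. Our local building blocks are of these kinds. An irregular shadow boundary does not by itself give a lower bound for Pareto sets, since a Pareto set is a union over all weights and one solution may take the place of another. We therefore have to exclude all solutions from a ball, and to do so densely in the parameter.

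Section 2 contains the constructions, Section 3 the three theorems, and Section 4 some conclusions.

**Definition 1.** (See [10].) A point $x$ is a *weak Pareto optimal solution* of $(\mathrm P_d)$ if no $y$ satisfies $f_\gamma(y,d)<f_\gamma(x,d)$ in every component. It is a *Pareto optimal solution* if no $y$ satisfies $f_\gamma(y,d)\le f_\gamma(x,d)$ and $f_\gamma(y,d)\neq f_\gamma(x,d)$. The sets of these solutions are $WMS_\gamma(d)$ and $MS_\gamma(d)$. Their images under $f_\gamma(\cdot,d)$ are $WM_\gamma(d)$ and $M_\gamma(d)$.

**Definition 2.** (See [10].) A set-valued mapping $\Phi$ is *upper semicontinuous* at $d$ if $d^k\to d$, $x_k\in\Phi(d^k)$ and $x_k\to x$ imply $x\in\Phi(d)$. It is *lower semicontinuous* at $d$ if $\operatorname{dist}(x,\Phi(d^k))\to0$ whenever $x\in\Phi(d)$ and $d^k\to d$. It is *continuous* at $d$ if it is both.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for closed Euclidean balls, and $\operatorname{haus}$ for the Hausdorff distance. Segments are nondegenerate. The set $\mathcal N$ of norms on $\mathbb R^n$ is complete in the metric $\max_{\|v\|=1}|\log(\gamma(v)/\gamma'(v))|$. The strictly convex norms form a dense $G_\delta$ subset $\mathcal S$ (see Klee [9]). A property holds for *most* norms if it holds on a residual subset of $\mathcal N$.

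We use the following facts. The first two are standard convex analysis (see [11]), and the third is Theorem 4 of [10].

(A) $x\in WMS_\gamma(d)$ if and only if $\sum_i\mu_ig_i=0$ for some $g_i\in\partial\gamma(x-d_i)$ and some $\mu_i\ge0$, not all zero. If all $\mu_i>0$, then $x\in MS_\gamma(d)$.

(B) $g\in\partial\gamma(v)$ if and only if $\langle g,\cdot\rangle\le\gamma$ with equality at $v$. Thus $(\gamma,v)\mapsto\partial\gamma(v)$ is locally bounded and has closed graph.

(C) If $\gamma\in\mathcal S$, $x\in WMS_\gamma(d)$ and $f_\gamma(y,d)\le f_\gamma(x,d)$, then $y=x$.

## 2 Auxiliary results

First, we note that the arguments of [10] allow the norm to vary.

**Lemma 1.** The mapping $(\gamma,d)\mapsto WMS_\gamma(d)$ is locally bounded and has closed graph on $\mathcal N\times\mathbb R^{n\ell}$. On $\mathcal S\times\mathbb R^{n\ell}$, the mappings $MS=WMS$ and $M=WM$ are continuous in the Hausdorff distance.

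*Proof.* If $x\in WMS_\gamma(d)$, then $\gamma(x-d_i)\le\gamma(d_1-d_i)$ for some $i$. This gives local boundedness. The graph is closed because strict inequalities persist under small perturbations.

Let $(\gamma_k,d^k)\to(\gamma,d)$ with $\gamma\in\mathcal S$, and let $x\in MS_\gamma(d)$. Let $x_k$ minimize $\sum_i\gamma_k(y-d_i^k)$ subject to $f_{\gamma_k}(y,d^k)\le f_{\gamma_k}(x,d^k)$. Then $x_k\in MS_{\gamma_k}(d^k)$, and every accumulation point of $\{x_k\}$ equals $x$ by (C). The assertions follow, since $f$ is continuous in $(\gamma,x,d)$. □

Next, we identify the parameters at which instability will be produced.

**Definition 3.** Let $e$ be a unit vector. A parameter $d$ is *cyclic* for $(\gamma,e)$ if the following conditions hold.

(i) For $i\ne j$, the set $\partial\gamma(d_i-d_j)$ does not meet $e^\perp$. We say that $i$ *beats* $j$ if $\langle\cdot,e\rangle>0$ on this set.

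(ii) Every index is beaten by another index.

(iii) If $\ell>n$, there is no $x\in WMS_\gamma(d)$ for which all the sets $\partial\gamma(x-d_i)$ meet $e^\perp$.

By (B) and Lemma 1, being cyclic is an open condition on $(\gamma,e,d)$. Fix a countable dense set $Q$ of unit vectors. Let $G_\gamma$ be the open set of parameters that are cyclic for $(\gamma,e)$ for some $e\in Q$. For a Euclidean norm the relation "beats" is transitive, so $G_\gamma$ is empty. The typical situation is different.

**Lemma 2.** Let $n,\ell\ge3$. For most norms $\gamma$, the set $G_\gamma$ has full measure.

*Proof.* For each $k$, the norms for which $\mathbb B(0,k)\setminus G_\gamma$ has measure less than $1/k$ form an open set. Indeed, a compact subset of $G_\gamma$ stays in $G_{\gamma'}$ for $\gamma'$ near $\gamma$. So it suffices to treat a dense set of norms. We take the non-Euclidean norms of the form $\gamma=(\sum_k\langle z_k,\cdot\rangle^{2m})^{1/2m}$, which approximate all polyhedral norms. They are strictly convex and analytic away from $0$.

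Put $p_{ij}\equiv\nabla\gamma(d_i-d_j)=-p_{ji}$. We claim that, for almost every $d$, the vectors $p_{ij}$ of any three distinct unordered pairs are linearly independent. The parameters with distinct points form a connected open set. By analyticity, it suffices to find one parameter for each choice of three pairs. If the pairs do not form a triangle, the three differences can be prescribed freely, and this is clear.

For a triangle, suppose that $\nabla\gamma(u),\nabla\gamma(v),\nabla\gamma(u+v)$ were always dependent. Let $u,v$ span a plane $\Pi$. Their gradients are independent by strict convexity. Applying the assumption to multiples of $u$ and $v$, we see that all gradients on $\Pi\setminus\{0\}$ lie in one plane $\Pi'$. For $y\in\Pi\setminus\{0\}$ and $z\perp\Pi'$,
$$\gamma(y+z)\ge\langle\nabla\gamma(y),y+z\rangle=\gamma(y).$$
Thus every plane is the range of a projection of norm one. By Kakutani's theorem [7], a norm with this property in dimension at least three is Euclidean. This contradiction proves the claim.

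Fix $d$ as in the claim, and take any $e$ satisfying (i). If (ii) fails, then for some $i$ the polyhedral cone $\{z:\langle p_{ij},z\rangle\ge0\text{ for all }j\ne i\}$ is $n$-dimensional. Two of its defining normals are independent, so it has a face of dimension $n-2$. This face spans $p_{ij}^\perp\cap p_{ik}^\perp$ for some $j,k$. By the claim, it contains a unit vector $e_0$ that is orthogonal to the vector of no other pair. We may assume $\langle p_{jk},e_0\rangle>0$. Perturb $e_0$ slightly so that $i$ beats $j$ and $k$ beats $i$. Then $j$ beats $k$, and $i$ beats all remaining indices. In either case (i) and (ii) hold for a nonempty open set of directions, and hence for some $e\in Q$.

Finally, let $\ell>n$ and $e\in Q$. Let $\Sigma$ be the zero set of the nonzero polynomial $\langle\nabla(\gamma^{2m}),e\rangle$. A parameter violating (iii) has the form $(x-v_1,\dots,x-v_\ell)$ with all $v_i\in\Sigma$. Parameters of this form make up a semialgebraic set of dimension at most $n+\ell(n-1)<n\ell$ (see [1]), which is a null set. □

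For Lemmas 3–5, let $n\ge3$, and fix a unit vector $e$ and a norm $\gamma\in\mathcal S$ that is differentiable away from $0$. Let $K$ be its unit ball. Define $h(v)$ by requiring that $v-h(v)e$ minimize $\gamma$ on the line $v+\mathbb Re$, and put $\bar\gamma(v)\equiv\gamma(v-h(v)e)$.

The function $h$ is continuous and satisfies $h(tv)=th(v)$ and $h(v+te)=h(v)+t$ for $t\in\mathbb R$. For $v\ne0$ it has the sign of $\langle\nabla\gamma(v),e\rangle$. The seminorm $\bar\gamma$ has kernel $\mathbb Re$. It is a strictly convex norm on $e^\perp$, where its unit ball is the projection of $K$. The *shadow boundary* of $K$ is
$$S\equiv\{u:\gamma(u)=1,\ h(u)=0\}.$$
For $u\in S$ put $g_u\equiv\nabla\gamma(u)$. Then $u\mapsto g_u/\|g_u\|$ is an odd homeomorphism of $S$ onto the unit sphere of $e^\perp$. By (B), $\partial\bar\gamma(tu+ze)=\{g_u\}$ for $t>0$ and $z\in\mathbb R$.

For $w>0$, we call $x$ a *$w$-contact* of $d$ if
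$$h(x-d_i)\ge w\bar\gamma(x-d_i),\qquad i\in I,\tag{1}$$
and if there are a nonempty set $A\subset I$, points $u_i\in S$ and numbers $t_i,\mu_i>0$ with
$$x-d_i=t_i(u_i+we)\quad(i\in A),\qquad\sum_{i\in A}\mu_ig_{u_i}=0.\tag{2}$$

**Lemma 3.** Let $D$ be a compact set of parameters that are cyclic for $(\gamma,e)$, and let $w>0$. Every $d\in D$ has a $w$-contact. There is $\rho>0$ such that, for every $d\in D$ and every $w$-contact $x$ of $d$,
$$h(y-d_i'')>0\quad\text{for all } y\in\mathbb B(x,\rho),\ d''\in\mathbb B(d,\rho),\ i\in I.\tag{3}$$

*Proof.* For $d\in D$, condition (1) implies $h(x-d_i)>0$ for all $i$. Otherwise both $h$ and $\bar\gamma$ vanish at some $x-d_i$, so that $x=d_i$. Then $h(d_i-d_j)\ge0$ for all $j$, and no index beats $i$.

For $\lambda$ in the unit simplex of $\mathbb R^\ell$, let $s(\lambda)$ be the unique minimizer of $\sum_i\lambda_i\bar\gamma(s-d_i)^2$ over $s\in e^\perp$. It depends continuously on $\lambda$. Put
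$$z_i(\lambda)\equiv w\bar\gamma(s(\lambda)-d_i)-h(s(\lambda)-d_i),\qquad z(\lambda)\equiv\max_iz_i(\lambda).$$
Associate with $\lambda$ the face of the simplex spanned by the indices with $z_i(\lambda)=z(\lambda)$. This mapping has closed graph and nonempty convex values. By Kakutani's fixed point theorem, some $\lambda$ lies in its own image.

Then $x\equiv s(\lambda)+z(\lambda)e$ satisfies (1), with equality on $A\equiv\{i:\lambda_i>0\}$. For $i\in A$, the number $t_i\equiv\bar\gamma(x-d_i)$ is positive by the first paragraph, and $u_i\equiv(x-d_i)/t_i-we\in S$. The optimality of $s(\lambda)$ gives (2) with $\mu_i=\lambda_it_i$.

For any $w$-contact, (2) gives
$$\sum_{i\in A}\mu_it_i=-\sum_{i\in A}\mu_i\langle g_{u_i},d_i\rangle\le\sum_{i\in A}\mu_i\gamma(d_i).$$
Hence $t_i\le\gamma(d_i)$ for some $i\in A$, and the contacts are bounded uniformly over $D$. So all pairs $(d,x)$ in question lie in a compact subset of $D\times\mathbb R^n$ on which (1) holds. Now (3) follows from the first paragraph and uniform continuity. □

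Next, we attach finitely many spikes to the shadow boundary. Let $\mathcal K_w$ be the compact set of norms $\gamma'$ with
$$\max\{\bar\gamma,\ \gamma/(1+w\gamma(e))\}\le\gamma'\le\gamma.$$
It shrinks to $\{\gamma\}$ as $w\to0$.

**Lemma 4.** Let $Y\subset S$ be finite and nonempty, with $Y\cap(-Y)=\emptyset$. Let $\gamma_Y$ be the norm whose unit ball is $L\equiv\operatorname{co}(K\cup\{\pm(u+we):u\in Y\})$. Then $\gamma_Y\in\mathcal K_w$, and the following hold.

(a) Arbitrarily near $\gamma_Y$ there are norms $\nu\in\mathcal S$ with $g_u\in\partial\nu(u+we)$ for all $u\in Y$.

(b) For $d$ outside a finite union of proper subspaces of $\mathbb R^{n\ell}$, no $y\in WMS_{\gamma_Y}(d)$ satisfies $h(y-d_i)>0$ for all $i$.

*Proof.* We have $K\subset L$, and on $L$ we have $\bar\gamma\le1$ and $\gamma\le1+w\gamma(e)$. Thus $\gamma_Y\in\mathcal K_w$.

(a) Since $\langle g_u,\cdot\rangle\le\bar\gamma\le\gamma_Y$ and $\gamma_Y(u+we)\le1$, we have $g_u\in\partial\gamma_Y(u+we)$. Define
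$$\nu_0(v)^2\equiv\max_{u\in Y}\Big(\langle g_u,v\rangle^2+\varepsilon\big\|v-\langle g_u,v\rangle(u+we)\big\|^2\Big).$$
As a maximum of finitely many Euclidean norms, $\nu_0$ is strictly convex. For distinct $u,u'\in Y$ we have $|\langle g_{u'},u+we\rangle|=|\langle g_{u'},u\rangle|<1$. So for small $\varepsilon>0$ we get $\nu_0(u+we)=1$ and $g_u\in\partial\nu_0(u+we)$. Take $\nu=(1-\theta)\gamma_Y+\theta\nu_0$ with small $\theta>0$.

(b) Let $h(v)>0$ and $g\in\partial\gamma_Y(v)$. Since
$$\gamma_Y(v-h(v)e)\le\gamma(v-h(v)e)=\bar\gamma(v)\le\gamma_Y(v),$$
we have $\langle g,e\rangle\ge0$.

Suppose that $\langle g,e\rangle=0$. Then the maximum of $\langle g,\cdot\rangle$ on $K$ equals its maximum on $L$, which is $1$. Hence $g=g_u$ for some $u\in S$. The generators of $L$ at which this maximum is attained are $u$, the point $u+we$ if $u\in Y$, and the point $u-we$ if $-u\in Y$. Their convex hull contains $v/\gamma_Y(v)$. As $h(v)>0$, we conclude that $u\in Y$ and $v\in\operatorname{span}\{u,e\}$.

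Now let $y\in WMS_{\gamma_Y}(d)$ with all $h(y-d_i)>0$, and take $\mu_i,g_i$ as in (A). Whenever $\mu_i>0$ we must have $\langle g_i,e\rangle=0$. Thus $g_i=g_{u_i}$ with $u_i\in Y$, and $y-d_i\in\operatorname{span}\{u_i,e\}$. There are at least three such indices, because $Y$ contains no opposite points. For three of them, the demand points lie modulo $\mathbb Re$ on three concurrent lines with directions from $Y$. For each choice of directions, such triples form a subspace of $(\mathbb R^n/\mathbb Re)^3$ of dimension at most $(n-1)+3<3(n-1)$. □

The point of the next lemma is that $\delta$ does not depend on $r$.

**Lemma 5.** Let $D$ be a nonempty compact set of parameters that are cyclic for $(\gamma,e)$, and let $\mathcal U$ be an open neighborhood of $\gamma$. There is $\delta>0$ such that for every $r>0$ some $\nu\in\mathcal U\cap\mathcal S$ has the following property. For each $d\in D$ there are $d',d''\in\mathbb B(d,r)$ with
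$$\operatorname{haus}(MS_\nu(d'),MS_\nu(d''))>\delta$$
and, if $\ell>n$, also $\operatorname{haus}(M_\nu(d'),M_\nu(d''))>\delta$.

*Proof.* Choose $w>0$ so small that $\mathcal K_w\subset\mathcal U$ and $|h(d_j-d_i)|>w\bar\gamma(d_j-d_i)$ for $d\in D$ and $i\ne j$. Then no two points $u_i$ in (2) are opposite. Indeed, $u_j=-u_i$ would give $d_j-d_i=(t_i+t_j)u_i+(t_i-t_j)we$, which violates this inequality.

If $\ell>n$, we also require:

($*$) For $\gamma'\in\mathcal K_w$ and $d\in D$, there are no distinct $x,y\in WMS_{\gamma'}(d)$ with $y-x\in\mathbb Re$ and $f_{\gamma'}(x,d)=f_{\gamma'}(y,d)$.

Suppose that ($*$) fails along a sequence $w\to0$. Each function $\gamma'(\cdot-d_i)$ attains its minimum over $x+\mathbb Re$ at a point of $[x,y]$, and has a subgradient in $e^\perp$ there. Pass to a convergent subsequence. The limits of $x$ and $y$ coincide by Lemma 1 and (C). Then (B) contradicts Definition 3(iii). So ($*$) holds for small $w$.

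Fix such a $w$, and take $\rho$ from Lemma 3. It suffices to treat small $r$, so let $r<\rho$. Choose $d^1,\dots,d^N\in D$ such that the balls $\mathbb B(d^k,r/2)$ cover $D$. For each $k$, choose a $w$-contact $x^k$ of $d^k$, with data $A_k,t_i^k,u_i^k$.

Rotations of $e^\perp$ act on $S$ through $u\mapsto g_u/\|g_u\|$. They preserve oppositeness and positive linear dependence of the vectors $g_u$. Since $\dim e^\perp\ge2$, the rotations taking one given point to another form a closed nowhere dense set. So we can rotate the families $(u_i^k)_{i\in A_k}$ one after another, arbitrarily little, to families $(\tilde u_i^k)$ whose union $Y$ contains no opposite points. Put
$$d_i'^k\equiv x^k-t_i^k(\tilde u_i^k+we)\quad(i\in A_k),\qquad d_i'^k\equiv d_i^k\quad(i\notin A_k).$$
For small rotations, $d'^k\in\mathbb B(d^k,r/2)$.

Choose $d''^k\in\mathbb B(d^k,r/2)$ outside the subspaces of Lemma 4(b). By (3), the set $WMS_{\gamma_Y}(d''^k)$ misses $\mathbb B(x^k,\rho)$. By Lemma 1, this remains true for all norms near $\gamma_Y$. Take such a norm $\nu\in\mathcal U$ from Lemma 4(a), within distance $r$ of $\gamma_Y$. By (A) and (C),
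$$x^k\in MS_\nu(d'^k),\qquad MS_\nu(d''^k)\cap\mathbb B(x^k,\rho)=\emptyset\tag{4}$$
for every $k$. This proves the assertion for $MS$, with any $\delta<\rho$.

Let $\ell>n$. It suffices to show that $\min_k\operatorname{dist}(f_\nu(x^k,d'^k),M_\nu(d''^k))$ stays bounded away from $0$ as $r\to0$. Otherwise, passing to subsequences and using Lemma 1, we obtain $\gamma'\in\mathcal K_w$, $d\in D$ and $x,y\in WMS_{\gamma'}(d)$ with
$$\|x-y\|\ge\rho,\qquad f_{\gamma'}(x,d)=f_{\gamma'}(y,d).$$
Normalize the multipliers to have sum $1$, and discard those tending to $0$. Then (2) holds in the limit, and $\gamma'(x-d_i)=t_i$ for $i\in A$. For these $i$,
$$\langle g_{u_i},y-d_i\rangle\le\bar\gamma(y-d_i)\le\gamma'(y-d_i)=t_i=\langle g_{u_i},x-d_i\rangle.$$
Multiplying by $\mu_i$ and summing shows that equality holds throughout. The strict convexity of $\bar\gamma$ on $e^\perp$ now gives $y-x\in\mathbb Re$, contradicting ($*$). □

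Next, we prepare the construction of norms that are not strictly convex. It will take infinitely many steps, each of which must preserve the effect of the earlier ones.

**Definition 4.** A *corridor* is a pair $(\gamma,\Gamma)$ with the following properties:

- $\gamma$ is a norm, and $\Gamma\ge\gamma$ is a continuous function with $\Gamma(tv)=|t|\Gamma(v)$;
- the open set $\Omega\equiv\{\gamma<\Gamma\}$ is dense;
- $\gamma$ is not constant on any segment in $\Omega$.

Its *members* are the norms $\nu$ with $\gamma\le\nu\le\Gamma$. A *subcorridor* is a corridor $(\gamma_1,\Gamma_1)$ with $\gamma\le\gamma_1\le\Gamma_1\le\Gamma$.

The members of a corridor form a nonempty compact set. Hence a nested sequence of corridors has a common member. Every nonempty open subset of $\mathcal N$ contains all members of some corridor $(\gamma,(1+\varepsilon)\gamma)$ with $\gamma\in\mathcal S$. In any corridor,
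$$|\langle p,v\rangle|<\gamma(v)\quad\text{if } u\in\Omega,\ p\in\partial\gamma(u),\ v\notin\mathbb Ru,\tag{5}$$
since otherwise $\gamma$ would be constant on a segment starting at $u$.

Let $u\in\Omega$ with $\gamma(u)=1$, and let $p\in\partial\gamma(u)$. For $\langle p,v\rangle\ne0$ put $\xi(v)\equiv v/\langle p,v\rangle-u\in p^\perp$. Choose $\sigma\in(0,1]$ so that the double cone $U\equiv\{v:\|\xi(v)\|\le\sigma\}$ lies in $\Omega$. By (5) and compactness, all small $\eta>0$ satisfy
$$(1+3\eta)|\langle p,v\rangle|<\Gamma(v)\ \text{ on } U,\qquad(1+3\eta)|\langle p,v\rangle|<\gamma(v)\ \text{ if }\|\xi(v)\|=\sigma.\tag{6}$$

Take an orthonormal basis $q,e_1,\dots,e_{n-2}$ of $p^\perp$, with coordinates $a,c_1,\dots,c_{n-2}$, and write $a(v)\equiv\langle q,\xi(v)\rangle$. The function $v\mapsto a(v)$ is a submersion. Let $Z_1,\dots,Z_{n-2}\subset\mathbb R$ be closed and nowhere dense, and let $b_m$ be a $C^\infty$ function with zero set $Z_m$. Put
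$$\phi\equiv a^2+\tau\sum_mb_m(a)^2\exp c_m.$$
This is a variant of Kiselman's function ([8]; see also [6, Section 2.2]). Its second derivative in the direction $(\dot a,\dot c)$ is
$$2\dot a^2+\tau\sum_m\big[(b_m\dot c_m+2b_m'\dot a)^2+2(b_mb_m''-b_m'^2)\dot a^2\big]\exp c_m.$$
So we can fix $\tau>0$, independently of $\eta$, such that on the unit ball of $p^\perp$ the function $\phi$ is convex, satisfies $0\le\phi\le2$, and has positive definite Hessian wherever $a\notin\bigcup_mZ_m$. We call
$$\psi(v)\equiv|\langle p,v\rangle|\,\big(1+\eta+\eta\phi(\xi(v))\big),\qquad v\in U,$$
a *cap* at $u$ with *zero sets* $Z_m$.

**Lemma 6.** Let $\psi_1,\dots,\psi_N$ be caps for a corridor $(\gamma,\Gamma)$, with cones $U_j$ and coordinates $a_j$. Let $\gamma_1(v)$ be the largest of $\gamma(v)$ and those $\psi_j(v)$ with $v\in U_j$. Let $H$ consist of $0$ and all $v$ such that, for some $j$, we have $v\in U_j$, $\gamma_1(v)=\psi_j(v)$, and $a_j(v)$ lies in a zero set of $\psi_j$. Let $\beta\ge0$ be continuous and positive outside $H$, with $\beta(tv)=|t|\beta(v)$. Put
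$$\Gamma_1\equiv\min\{\Gamma,\ \gamma_1+\operatorname{dist}(\cdot,H),\ \gamma_1+\beta\}.$$
Then $(\gamma_1,\Gamma_1)$ is a subcorridor, $\{\gamma_1<\Gamma_1\}=\Omega\setminus H$, and all its members equal $\gamma_1$ on $H$.

*Proof.* On each half of $U_j$, the cap $\psi_j$ is the perspective of a convex function, so it is convex. By (6), it is smaller than $\gamma$ at the nonzero boundary points of $U_j$. Hence $\gamma_1$ is locally convex away from $0$, and is therefore a norm. Also by (6), $\gamma_1\le\Gamma$ and $\{\gamma_1<\Gamma\}=\Omega$. The set $H$ is closed and nowhere dense, so $\{\gamma_1<\Gamma_1\}=\Omega\setminus H$ is dense.

Any segment in $\Omega\setminus H$ has a subsegment on which $\gamma_1$ coincides with $\gamma$ or with one $\psi_j$. In the first case $\gamma_1$ is not constant there, by Definition 4. In the second case $a_j$ avoids the zero sets on the subsegment. Then $\psi_j$ is strictly convex on it, unless it is radial, in which case $\psi_j$ is strictly monotone on it. □

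**Lemma 7.** Let $n\ge4$ and $\ell=4$. Let $(\gamma,\Gamma)$ be a corridor, and let $O\subset\mathbb R^{4n}$ be nonempty and open. Then there are a subcorridor, a nonempty open set $O'\subset O$, two dense subsets $O_+,O_-$ of $O'$, and a ball $\mathbb B(x,\rho)$ such that every member $\nu$ of the subcorridor satisfies
$$MS_\nu(d)\cap\mathbb B(x,\rho/2)\ne\emptyset\quad(d\in O_+),\qquad MS_\nu(d)\cap\mathbb B(x,\rho)=\emptyset\quad(d\in O_-).$$

*Proof.* (i) First, we choose a base point. On a nonempty open subset of $\Omega$, the gradients of $\gamma$ at its points of differentiability span $\mathbb R^n$. Otherwise $\gamma$ would be locally constant in some direction. So there is $d^0\in O$ such that, with $x^0\equiv(d_1^0+d_2^0)/2$, the vectors $x^0-d_i^0$ are points of differentiability in $\Omega$, and their gradients for $i=1,3,4$ are independent.

Let $x$ minimize
$$\gamma(x-d_1^0)^2+\gamma(x-d_2^0)^2+\kappa\gamma(x-d_3^0)^2.$$
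For $\kappa=0$ the only minimizer is $x^0$, by (5). Hence $x\to x^0$ as $\kappa\downarrow0$. Fix a small $\kappa>0$, so that $v_i\equiv x-d_i^0\in\Omega$. By optimality and (B), there are $p_i\in\partial\gamma(v_i)$ such that $p_1,p_3,p_4$ are independent and a combination of $p_1,p_2,p_3$ with positive coefficients vanishes. Thus $p_1,p_2,p_3$ are pairwise independent and span a plane $\Pi$, and $p_4\notin\Pi$.

No two of the $v_i$ are parallel. For pairs other than $\{1,2\}$ this holds in the limit $\kappa=0$, and hence for small $\kappa$. If $v_1,v_2$ were parallel, they would be multiples of $d_2^0-d_1^0$, where $\gamma$ is differentiable, and then $p_1=\pm p_2$. With $u_i\equiv v_i/\gamma(v_i)$, (5) now gives
$$1-\langle p_1,u_i\rangle\langle p_i,u_1\rangle>0,\qquad i=2,3,4.\tag{7}$$

(ii) Next, we choose four caps. Let $W\equiv\Pi+\mathbb Rp_4$, and let $e_1,\dots,e_{n-3}$ be an orthonormal basis of $W^\perp$. Let $e_*\in W$ be the unit normal to $\Pi$ with $\langle p_4,e_*\rangle<0$. Let $q_i\perp p_i$ be a unit vector, lying in $\Pi$ for $i\le3$ and in $\operatorname{span}\{p_1,p_4\}$ for $i=4$. Complete $q_i,e_1,\dots,e_{n-3}$ to an orthonormal basis of $p_i^\perp$, using $e_*$ as the last vector for $i\le3$.

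Let $C\subset\mathbb R$ be a Cantor set having $0$ as a Lebesgue density point. Let $T$ be the countable set of midpoints of its bounded complementary intervals. Then $C\cup T$ is closed and nowhere dense, and $C\subset\overline T$. Take caps $\psi_i$ at $u_i$, built on $p_i$ and these bases, with disjoint cones, a common $\eta$, and the following zero sets.

| | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $Z_1=\dots=Z_{n-3}$ | $\{0\}$ | $C$ | $C\cup T$ | $C$ |
| $Z_{n-2}$ | $\{0\}$ | $C$ | $C$ | $\emptyset$ |

Any gradient $g_i$ of $\psi_i$ on the half of $U_i$ containing $u_i$ equals $p_i+O(\eta)$, uniformly. We fix $\eta$ so small that $\langle g_4,e_*\rangle<0$ always holds, and so that the following is true.

($**$) If $g_1,g_2\in\Pi$, $g_3,g_4\in W$ and $\langle g_3,e_*\rangle>0$, then a combination of $g_1,\dots,g_4$ with positive coefficients vanishes.

This is possible because $g_3+\mu g_4\in\Pi$ for some $0<\mu=O(\eta)$. The triangle $g_1,g_2,g_3+\mu g_4$ in $\Pi$ is then close to the triangle $p_1,p_2,p_3$, which has $0$ in its relative interior.

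(iii) Next, we define the subcorridor. Let $\gamma_1$ and $H$ be as in Lemma 6, and let $\hat v$ denote the orthogonal projection of $v$ onto $\Pi$. Choose $\rho>0$ so that $V_i\equiv\mathbb B(v_i,3\rho)\subset U_i$ and $\gamma_1=\psi_i$ on $V_i$. By (7), we may also assume that $\hat v$ and $\hat v'$ are independent for all $v\in V_1$ and $v'\in V_3$.

Put $\chi_i(v)\equiv b_1(a_i(v))^2$, where $b_1$ is the function belonging to the $i$-th cap. Translation along $e_1$ changes only the coordinate $c_1$ in each cap. Hence, for small $\varepsilon>0$,
$$\psi_i(v)-\psi_i(v-\rho e_1)\ge2\varepsilon\chi_i(v),\qquad v\in\mathbb B(v_i,2\rho).$$
Apply Lemma 6 with
$$\beta(v)\equiv\varepsilon\min\{\|v-tv'\|+|t|\chi_i(v'):\ i\in I,\ v'\in V_i,\ t\in\mathbb R\}.$$
This function is admissible there, and $\beta\le\varepsilon\chi_i$ on $V_i$. Every member $\nu$ of the subcorridor lies between $\gamma_1$ and $\gamma_1+\beta$. So, if $\varepsilon$ is small enough,
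$$\nu(v-\rho e_1)\le\nu(v)-\varepsilon\chi_i(v),\qquad v\in\mathbb B(v_i,2\rho),\ i\in I,\tag{8}$$
$$\nu(v+\rho e_*)<\nu(v),\qquad v\in\mathbb B(v_4,2\rho).\tag{9}$$

(iv) Next, we construct $O'$ and $O_+$. Put $y(t,d)\equiv d_1+(1+t)v_1$ and $\alpha_i(t,d)\equiv a_i(y(t,d)-d_i)$. Then $\alpha_1\equiv0$ and $\alpha_i(0,d^0)=0$. For $i\ge2$, the coordinate $a_i(v)$ is a nonconstant affine function of $\langle p_1,v\rangle/\langle p_i,v\rangle$. So (7) gives $\partial_t\alpha_i(0,d^0)\ne0$.

Let $O'$ be the open ball of radius $t_0<\rho$ about $d^0$. For small $t_0$ it lies in $O$. Moreover, for $d\in O'$ and $|t|\le t_0$, we have $y(t,d)\in\mathbb B(x,\rho/2)$ and $\alpha_i=O(t_0)$, and $|\partial_t\alpha_i|$ is bounded away from $0$ for $i\ge2$. Since $0$ is a density point of $C$, the set of $t\in[-t_0,t_0]$ with $\alpha_i(t,d)\notin C$ has measure $o(t_0)$, uniformly in $d\in O'$.

Thus, for small $t_0$, every $d\in O'$ admits a $t$ with $\alpha_2,\alpha_3,\alpha_4\in C$. Moving $d_3$ along $v_1$ changes only $\alpha_3$. As $C\subset\overline T$, an arbitrarily small move achieves $\alpha_3\in T$. The parameters so obtained form a dense subset $O_+$ of $O'$.

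For $d\in O_+$ and the corresponding $y=y(t,d)$, all $y-d_i$ lie in $H$. As $\nu\ge\gamma_1$ with equality on $H$, we get $g_i\equiv\nabla\psi_i(y-d_i)\in\partial\nu(y-d_i)$. The table shows that all $g_i\in W$, that $\langle g_1,e_*\rangle=\langle g_2,e_*\rangle=0$, and that $\langle g_3,e_*\rangle>0$. By ($**$) and (A), $y\in MS_\nu(d)$.

(v) Finally, let $O_-$ be the set of $d\in O'$ for which no $y\in\mathbb B(x,\rho)$ satisfies
$$a_1(y-d_1)=0,\qquad a_2(y-d_2)\in C,\qquad a_3(y-d_3)\in T.$$
These conditions depend on $y$ only through $\hat y$. Fix $d_1,d_3,d_4$. For each value in $T$, the first and third conditions place $\hat y$ on two nonparallel lines in $\Pi$. This leaves countably many points $\hat y$. For each of them, the second condition holds only for a nowhere dense set of $d_2$. By Baire's theorem, $O_-$ is dense in $O'$.

Let $d\in O_-$ and $y\in\mathbb B(x,\rho)$. If some $\chi_i(y-d_i)>0$, then $y-\rho e_1$ dominates $y$ by (8). Otherwise, the definition of $O_-$ gives $a_1(y-d_1)=0$ and $a_2(y-d_2),a_3(y-d_3)\in C$. For $i\le3$, both $y-d_i$ and $y+\rho e_*-d_i$ then lie in $H$, and $\psi_i$ has the same value at both. Hence so does $\nu$, and $y+\rho e_*$ dominates $y$ by (9). In either case $y\notin MS_\nu(d)$. □

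## 3 Main results

First, we show that the continuity theorems of [10] admit no rate, even at a typical parameter. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\to0$.

**Theorem 1.** Let $n\ge3$, and let $\omega$ be a modulus. Most norms $\gamma$ on $\mathbb R^n$ are strictly convex and have the following property for every $\ell\ge3$. The open set $G_\gamma\subset\mathbb R^{n\ell}$ has full measure, and
$$\limsup_{d'\to d}\frac{\operatorname{haus}(MS_\gamma(d'),MS_\gamma(d))}{\omega(\|d'-d\|)}=\infty\qquad\text{for every } d\in G_\gamma.$$
The same holds for $WMS_\gamma$ and, if $\ell>n$, for $M_\gamma$ and $WM_\gamma$.

*Proof.* Fix $\ell$, a direction $e\in Q$, a closed ball $D\subset\mathbb R^{n\ell}$ with rational center and radius, and $k\in\mathbb N$. Let $\mathcal V$ be the open subset of $\mathcal S$ consisting of the norms $\gamma$ for which all $d\in D$ are cyclic for $(\gamma,e)$. Let $\mathcal V_k$ consist of those $\gamma\in\mathcal V$ for which every $d\in D$ admits a $d'$ with
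$$0<\|d'-d\|<1/k,\qquad\operatorname{haus}(MS_\gamma(d'),MS_\gamma(d))>k\,\omega(\|d'-d\|).$$
By Lemma 1 and the compactness of $D$, the set $\mathcal V_k$ is open in $\mathcal S$. (For nearby $(\gamma,d)$, keep the same difference $d'-d$.)

It is also dense in $\mathcal V$. Indeed, any nonempty open subset of $\mathcal V$ contains a norm that is differentiable away from $0$. Apply Lemma 5 to this norm, and choose $r<1/k$ with $2k\,\omega(r)<\delta$. By the triangle inequality, one of the two parameters $d',d''$ given by that lemma has the required property. So the resulting norm $\nu$ lies in $\mathcal V_k$.

Thus $\mathcal V\setminus\mathcal V_k$ is nowhere dense. For $\ell>n$, the same argument applies with $M$ in place of $MS$. Remove these countably many nowhere dense sets from $\mathcal S$, together with the exceptional sets of Lemma 2. Let $\gamma$ be a remaining norm, and let $d\in G_\gamma$. Then $\gamma\in\mathcal V$ for some $e$ and some $D\ni d$. Hence $\gamma\in\mathcal V_k$ for all $k$, which gives the assertion. The weak mappings coincide with the others by (C). □

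For example, take $\omega(t)=1/\log(2+1/t)$. Then for $n,\ell\ge3$ and most norms, $MS_\gamma$ is continuous everywhere, but at almost every parameter it satisfies no Hölder estimate. This is so even if the exponent and the constant may depend on the parameter.

Next, we drop strict convexity.

**Theorem 2.** Let $n\ge3$ and $\ell=2$. There is a dense set of norms $\nu$ for which $MS_\nu=WMS_\nu$ fails to be lower semicontinuous at almost every $d\in\mathbb R^{2n}$.

*Proof.* Call $v\neq0$ *extreme* for $\nu$ if $v/\nu(v)$ is an extreme point of the unit ball. We first construct $\nu$ so that its extreme vectors are dense but have measure zero.

Start from any corridor $(\gamma,(1+\varepsilon_0)\gamma)$ with $\gamma\in\mathcal S$. We pass to subcorridors by two operations. Both maintain the condition that almost every vector outside $\Omega$ is nonextreme for all members.

(i) Given an open ball, choose $v\in\Omega$ in it and $p\in\partial\gamma(v)$. By (5), $v/\gamma(v)$ is the only maximizer of $\langle p,\cdot\rangle$ on the unit ball of $\gamma$. For a norm near $\gamma$, the maximizers are near this point and include an extreme point. Replace $\Gamma$ by $\min\{\Gamma,(1+\varepsilon)\gamma\}$ with small $\varepsilon>0$. This leaves $\Omega$ unchanged and ensures that all members have an extreme vector in the given ball.

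(ii) Given $\varepsilon>0$, choose a compact set $R\subset\Omega\cap\mathbb B(0,1)$ whose complement in $\Omega\cap\mathbb B(0,1)$ has measure less than $\varepsilon$. By compactness, there are finitely many cap data $u_j,p_j,U_j,\eta_j$ satisfying (6) such that the open sets
$$\{v\in\operatorname{int}U_j:(1+\eta_j)|\langle p_j,v\rangle|>\gamma(v)\}$$
cover $R$. Let all zero sets equal one closed nowhere dense set $Z$. Take $\mathbb R\setminus Z$ of such small measure that $\bigcup_j\{v\in U_j\cap\mathbb B(0,1):a_j(v)\notin Z\}$ has measure less than $\varepsilon$.

Each $\psi_j$ increases strictly with $\eta_j$. So it agrees with a given continuous function on a set of positive measure for only countably many $\eta_j$. Decreasing the $\eta_j$ slightly, one after another, we keep the covering and arrange that any two of $\gamma,\psi_1,\psi_2,\dots$ agree only on a null set.

Apply Lemma 6 with $\beta=\|\cdot\|$. Since $\gamma_1>\gamma$ on $R$, the set $(\Omega\setminus H)\cap\mathbb B(0,1)$ has measure less than $2\varepsilon$. For almost every $v\in H$, there is $j$ with $a_j(v)\in Z$ and $\gamma_1=\psi_j$ near $v$. Let $e_1$ be the basis vector of that cap. Then $v+te_1\in H$ and $\gamma_1(v+te_1)=\gamma_1(v)$ for small $|t|$. So $v$ is nonextreme for all members of the subcorridor.

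Alternate (i) and (ii), running through all rational balls and letting $\varepsilon\to0$. Any common member $\nu$ has a dense null set of extreme vectors.

For two demand points and any norm,
$$MS_\nu(d)=WMS_\nu(d)=\{x:\nu(x-d_1)+\nu(x-d_2)=\nu(d_2-d_1)\}.$$
Indeed, the points of the last set minimize the sum of the distances. Any other point is strictly dominated by the point of $[d_1,d_2]$ with the same ratio of distances.

If $v\equiv d_2-d_1$ is extreme, this set is $[d_1,d_2]$. For almost every $d$, however, $v\neq0$ and there is $z\notin\mathbb Rv$ with $\nu(v\pm z)=\nu(v)$. The set then contains $(d_1+d_2+z)/2\notin[d_1,d_2]$. Since $d$ is a limit of pairs with extreme difference, lower semicontinuity fails at $d$. □

In Theorem 2 the points of continuity are still residual, as they must be for $WMS_\nu$. Finally, we show that for $MS_\nu$ even this can fail.

**Theorem 3.** Let $n\ge4$ and $\ell=4$. There is a dense set of norms $\nu$ for which $MS_\nu$ is discontinuous at every point of an open dense subset of $\mathbb R^{4n}$.

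*Proof.* Let $O_1,O_2,\dots$ be a base of nonempty open sets of $\mathbb R^{4n}$. Start from any corridor, and apply Lemma 7 to $O_1,O_2,\dots$ in turn. Let $\nu$ be a common member of the resulting corridors. The union of the sets $O_k'\subset O_k$ is open and dense.

Let $d\in O_k'$, and let $\mathbb B(x,\rho)$ and $O_\pm$ belong to the $k$-th step. Suppose that $MS_\nu$ is upper semicontinuous at $d$. Approaching $d$ through $O_+$ shows that $MS_\nu(d)$ meets $\mathbb B(x,\rho/2)$. Approaching $d$ through $O_-$ then shows that $MS_\nu$ is not lower semicontinuous at $d$. □

## 4 Conclusions

We examined how far the stability theorems of [10] can be strengthened for one fixed norm and no constraints. For $n,\ell\ge3$, Theorem 1 shows that any prescribed modulus for the solution mappings fails for most norms at almost all parameters. It shows the same for the value mappings when $\ell>n$. Theorem 2 ($n\ge3$, $\ell=2$) shows that the additional hypotheses of Theorems 10 and 12 in [10] cannot be traded for a null set of exceptional parameters. Theorem 3 ($n\ge4$, $\ell=4$) shows that those of Theorem 12 cannot be traded for a meager set either.

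We have not treated the value mappings for $\ell\le n$, or the parameters outside $G_\gamma$. We also leave open whether Theorem 3 has an analogue in $\mathbb R^3$.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer-Verlag, Berlin (1998)

[2] R. Durier and C. Michelot, *Sets of efficient points in a normed space*, J. Math. Anal. Appl. 117 (1986), 506–528

[3] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen 2 (1951), 100–102

[4] P. M. Gruber and H. Sorger, *Shadow boundaries of typical convex bodies. Measure properties*, Mathematika 36 (1989), 142–152

[5] N. H. Hai, V. S. T. Long, N. M. Nam and N. D. Yen, *Stability analysis of generalized multi-source Weber problems*, arXiv:2609.16703 (2026)

[6] E. Indrei and L. Nurbekyan, *Regularity of shadows and the geometry of the singular set associated to a Monge-Ampère equation*, arXiv:1311.5865 (2013)

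[7] S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math. 16 (1939), 93–97

[8] C. O. Kiselman, *How smooth is the shadow of a smooth convex body?*, J. London Math. Soc. (2) 33 (1986), 101–109

[9] V. Klee, *Some new results on smoothness and rotundity in normed linear spaces*, Math. Ann. 139 (1959), 51–63

[10] M. Kon, *Stability in multicriteria location problems* (received November 19, 2008)

[11] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, N. J. (1970)

[12] J. Yu, *Essential weak efficient solution in multiobjective optimization problems*, J. Math. Anal. Appl. 166 (1992), 230–235

[13] T. Zamfirescu, *Too long shadow boundaries*, Proc. Amer. Math. Soc. 103 (1988), 587–590
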